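# Traps of Self-Exploration: The Price of Best–Worst Relabeling under a Plackett–Luce Ranker

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Exploring Language Models (SELM) come with a sublinear regret bound for a version that learns from pairwise labels. The version used in practice instead ranks one generated response against two offline responses, the *anchors*, and trains on the best and the worst of the three. We show that the guarantee cannot be extended to this rule when the ranker is Plackett–Luce, the standard ranking extension of the Bradley–Terry model. With three responses, large batches and a small optimism coefficient, the algorithm can converge to a suboptimal response from every full-support initial policy. We then determine how bad such a limit can be, for infinite-batch runs that converge to a single response and whose score bound does not bind. For tabular policies, the worst-case reward gap to the best anchor is exactly $\log 2$. With $m$ anchors it is $\log\log_2 m+o(1)$. For realizable log-linear policies it is unbounded in dimension two, even when the best response belongs to 99% of the offline pairs.

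## 1 Introduction

Online alignment alternates between generating responses, collecting feedback and retraining. Zhang et al. (2024) add an optimism term to the Direct Preference Optimization (DPO) loss and obtain SELM. They prove $O(\sqrt T)$ regret for their Algorithm 2, which observes Bradley–Terry (BT) comparisons. Their experiments use Algorithm 1, which builds its data by the rule

$$
\{y,\ y_w,\ y_l\}\ \longmapsto\ (\text{best of the three},\ \text{worst of the three}). \tag{1}
$$

Here $y$ is generated by the current model, and $(y_w,y_l)$ comes from an offline dataset. They present (1) as a practical adjustment that preserves the principle of the method. The natural improvement of their theorem is therefore to cover it.

We show that this is impossible, and we compute what can be guaranteed instead. Under a Plackett–Luce ranker, rule (1) stretches each reward difference by a factor between one and two. The factor depends on the discarded response. A poor anchor that mostly appears next to other poor anchors therefore receives too low a score. A good anchor paired with it earns almost nothing for its many wins and pays in full for its rare losses. The good anchor can then fall below the response that the model already generates, and every iteration repeats the error. We call that generated response a *trap*.

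Our results are as follows.

- **Unlearning.** On an explicit instance, Algorithm 1 with large batches and small optimism converges to the second-best response, even if it starts arbitrarily close to the best one (Theorem 5.1).
- **A sharp constant.** With tabular policies and two anchors, a trap can exclude an anchor that beats it with any probability below $2/3$. It cannot exclude one that beats it with probability $2/3$ or more (Theorem 5.2).
- **More anchors are worse.** With tabular policies and $m$ anchors, the critical odds are $(1+o(1))\log_2m$ to one (Theorem 5.4).
- **Function approximation.** With log-linear policies there is no critical value. A trap is still, on average, within a constant of the *worse* of the two anchors (Theorem 5.5).

Traps attract the finite-sample algorithm. They do so for any fixed optimism coefficient, provided the initial policy is concentrated enough (Proposition 4.2). Our upper bounds do not cover runs that cycle or converge to a mixture.

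## 2 Related Work

**Exploration in Online Alignment.** Xie et al. (2024) and Cen et al. (2024) analyze objectives close to SELM, and Wu et al. (2026) obtain logarithmic regret with explicit bonuses. Kim et al. (2026) prove fast convergence of on-policy preference learning. These guarantees assume BT labels on the sampled pair. The lower bounds of Xie et al. (2024) and Li and Yan (2025) show that informative comparisons can take exponentially long to arrive. Our failure has a different cause. The best response is in the data at every iteration, and the error persists with infinite batches.

**Rank Breaking.** Reducing a ranking to pairs can bias parameter estimates. Azari Soufiani et al. (2014) characterize the consistent reductions for the Plackett–Luce model, and Khetan and Oh (2016) study their efficiency. Marley and Louviere (2005) study probabilistic models of best–worst choice. Thus the bias of (1) as an estimator is known, as is an unbiased replacement. Bias need not change which response is selected, and best-versus-worst pairs are common in alignment (Pace et al., 2024; Gui et al., 2024; Dong et al., 2024). To our knowledge, it was not known that mixing generated and offline candidates creates suboptimal attractors, or how bad they can be.

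**Misspecified Preference Learning.** BT fitting can select poor responses when annotators are heterogeneous (Gölz et al., 2025), and linear BT fitting can violate unanimity (Ge et al., 2024). Iterative DPO can oscillate under cyclic preferences (Chen et al., 2026). We use a single reward function and a ranker whose pairwise marginals are exactly BT. The misspecification comes entirely from rule (1).

## 3 Background

**Responses and Rankings.** We fix one prompt and omit it from the notation. The response set $\mathcal Y$ is finite. A response $y$ has reward $r(y)$ and *quality* $w(y)=e^{r(y)}$.

The ranker is Plackett–Luce. It picks the best item with probability proportional to quality, then ranks the remaining items in the same way. It therefore ranks $y$ above $y'$ with probability $\sigma(r(y)-r(y'))$, where $\sigma$ is the logistic function.

The offline data is a distribution $Q$ on $m$-tuples of anchors, with $m=2$ in SELM. Tuples may repeat a response.

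**SELM with Relabeling.** Let $\mathcal S$ be a linear space of score functions $s:\mathcal Y\to\mathbb R$ that contains $r$. This gives a log-linear policy class, which is *tabular* if $\mathcal S$ contains all functions. A score is *admissible* if $\max s-\min s\le B$. This plays the role of the bounded log-ratio assumption of Zhang et al. (2024).

Start from a full-support policy $\pi_0=\pi_{\rm ref}$. Iteration $t$ draws $n$ independent samples. Sample $i$ consists of $y_i\sim\pi_{t-1}$, an independent tuple from $Q$, and a ranking of these $m+1$ items. Let $y_i^+$ and $y_i^-$ be its best and worst items. Write $\pi^s\propto\pi_{t-1}e^{s/\beta}$. The update is $\pi_t=\pi^{s_t}$, where $s_t$ minimizes

$$
\frac1n\sum_{i=1}^n\Big[-\log\sigma\big(s(y_i^+)-s(y_i^-)\big)+\alpha\log\frac{\pi^s(y_i)}{\pi_{t-1}(y_i)}\Big] \tag{2}
$$

over admissible scores. This is Algorithm 1 of Zhang et al. (2024), written in terms of the implicit reward of DPO (Rafailov et al., 2023). The case $\alpha=0$ is their iterative DPO baseline. We write $n=\infty$ when the average is replaced by its expectation.

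**Regret.** Let $\mathcal J(\pi)=\mathbb E_\pi r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. The regret is $\mathcal R(T)=\sum_{t\le T}[\max_\pi\mathcal J(\pi)-\mathcal J(\pi_t)]$.

## 4 Traps of Self-Exploration

### 4.1 Gradient of the Relabeled Loss

Fix a list of items with total quality $W$, and let $P(i,j)$ be the probability that item $i$ is best and item $j$ is worst. For three items $i,j,k$,

$$
P(i,j)=\frac{w_i}{W}\cdot\frac{w_k}{w_j+w_k},\qquad
\frac{P(i,j)}{P(j,i)}=\frac{w_i}{w_j}\cdot\frac{w_i+w_k}{w_j+w_k}. \tag{3}
$$

The better response always wins more often. However, its odds range from $w_i/w_j$ to $(w_i/w_j)^2$, depending on $w_k$.

Suppose the model always generates the response $a$. Let $L_a$ be the expected DPO loss, which is the first term of (2). It depends only on the scores in the set $\mathcal Y_a$ consisting of $a$ and all anchors in the support of $Q$.

Each anchor both beats and loses to $a$ with positive probability. After the normalization $s(a)=0$, the loss is therefore coercive and has a positive definite Hessian. Let $s^a$ be its unique minimizer over $\mathcal S$, viewed as a normalized function on $\mathcal Y_a$.

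**Definition 4.1.** The response $a$ is a *trap* if $s^a(y)<0$ for all $y\in\mathcal Y_a\setminus\{a\}$. It is a *weak trap* if $s^a\le0$. Its *depth* is $\max_{y\in\mathcal Y_a}r(y)-r(a)$.

Normalize $w(a)=1$, and call $e^{s(y)}$ the *fitted quality* of $y$. Consider one occurrence of an anchor $b$, with quality $x$ and fitted quality $u$. Let the other anchors $c_j$ in its tuple have qualities $z_j$ and fitted qualities $v_j$. This occurrence contributes

$$
G=\frac{P(b,a)-uP(a,b)}{1+u}+\sum_{j=1}^{m-1}\frac{v_jP(b,c_j)-uP(c_j,b)}{u+v_j} \tag{4}
$$

to $-\partial L_a/\partial s(b)$. In the tabular case, $s^a$ is characterized by the *balance equations*

$$
\mathbb E_Q\sum_{\text{occurrences of }b}G=0\qquad\text{for all }b\in\mathcal Y_a\setminus\{a\}. \tag{5}
$$

The first term of (4) is strictly decreasing in $u$. The $j$-th summand is strictly increasing in $v_j/u$, and it tends to $-P(c_j,b)$ as $v_j/u\to0$. In that limit, only the losses of $b$ to $c_j$ count.

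### 4.2 Traps Govern the Algorithm

**Proposition 4.2.** *Assume that some admissible score agrees with $s^a$ on $\mathcal Y_a$.*

1. *Let $a$ be a trap with $\mathcal Y_a=\mathcal Y$, and let $\delta\in(0,1)$. There is $\epsilon_*>0$, depending only on $(r,Q,\mathcal S,a,B,\delta)$, with the following property. Put $\epsilon=1-\pi_0(a)$. If*
$$
\epsilon\le\epsilon_*,\qquad n\ge\epsilon_*^{-2},\qquad \alpha\min\{B/\beta,\ 3\epsilon e^{B/\beta}\}\le\epsilon_*,
$$
*then with probability at least $1-\delta$, $\pi_t(a)\to1$ at a geometric rate.*
2. *If $n=\infty$ and $\pi_t(a)\to1$, then $a$ is a weak trap. This holds for every $\alpha\ge0$.*

The condition on $\alpha$ holds when $\alpha/\beta$ is small. It also holds for any fixed $\alpha$ and $\beta$ when $\epsilon$ is small, because the optimism term vanishes as the moving reference concentrates. The proof is in Appendix A.

## 5 Analysis

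The theorems of this section are proved in Appendices B–E.

### 5.1 Relabeling Can Unlearn the Best Response

**Theorem 5.1.** *Consider tabular policies on $\mathcal Y=\{a,b,c\}$ with $m=2$, in either of the following instances.*

1. *The qualities are $w(b)=120$, $w(a)=100$ and $w(c)=1$. The anchors are $(b,c)$ with probability $1/6$ and $(c,c)$ otherwise.*
2. *The anchors are independent draws from any fixed distribution with support $\{b,c\}$. The qualities $w(a)>w(c)$ are arbitrary, and $w(b)>w(a)$ is sufficiently close to $w(a)$.*

*Fix $B\ge4\log(w(b)/w(c))$, $\beta>0$, $\delta\in(0,1)$ and any full-support $\pi_{\rm ref}$. For all sufficiently small $\alpha\ge0$ and sufficiently large $n$, with probability at least $1-\delta$ we have $\pi_t(a)\to1$.*

In the first instance with uniform $\pi_{\rm ref}$, this gives $\mathcal R(T)\ge(\log\frac65-o(1))T$ for every $\beta$.

The failure is caused by the presence of $b$ in the offline data. If the pairs $(b,c)$ are deleted, then $a$ and $b$ meet only $c$. By (3), their fitted qualities relative to $c$ are $w(w+1)/2$. The run with $\alpha=0$ and $n=\infty$ then converges to $b$.

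### 5.2 With Two Anchors, the Price Is Exactly $\log2$

**Theorem 5.2.** *Let the policies be tabular and $m=2$. Every weak trap has depth less than $\log2$. For every $\gamma<\log 2$, some instance has a trap $a$ of depth greater than $\gamma$, with $\mathcal Y_a=\mathcal Y$.*

The upper bound does not depend on the number of responses, the reward range or the offline distribution. The lower bound uses a chain of increasingly rare anchors, each of which pulls down the score of the next.

**Corollary 5.3.** *For every $\gamma<\log2$ and $\delta\in(0,1)$, there are a tabular instance with $m=2$, a policy $\pi_{\rm ref}$, a bound $B$ under which $r$ is admissible, and positive constants $\beta_0,c_0,n_0$ with the following property. If $\beta\le\beta_0$, $\alpha\le c_0\beta$ and $n\ge n_0$, then with probability at least $1-\delta$,*
$$
\liminf_{T\to\infty}\mathcal R(T)/T\ge\gamma .
$$

*Proof.* Take a trap $a$ of depth greater than $\gamma$, and let $b$ be the best response. Choose $B$ so that $r$ and $s^a$ are admissible. Choose a full-support $\pi_{\rm ref}$ with $1-\pi_{\rm ref}(a)\le\epsilon_*$, and set $c_0=\epsilon_*/B$ and $n_0=\epsilon_*^{-2}$.

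Proposition 4.2 gives $\limsup_t\mathcal J(\pi_t)\le r(a)$ with probability at least $1-\delta$. The point mass on $b$ has value $r(b)-\beta\log(1/\pi_{\rm ref}(b))$, which exceeds $r(a)+\gamma$ for small $\beta$. ∎

### 5.3 More Anchors Deepen the Trap

With one anchor, rule (1) is an ordinary BT comparison, and every trap has depth zero. Ranking more anchors produces more decisive pairs, but it also allows deeper traps.

**Theorem 5.4.** *For tabular policies with $m$ anchors, the supremum of the depth over all traps is $\log\log_2m+o(1)$ as $m\to\infty$. The same holds for weak traps.*

The constant has a simple meaning. When all $m$ anchors have quality $\log_2m$, a generated response of quality one is ranked last about half of the time. Below this quality, the retained pair usually omits the generated response, and losses among the anchors can outweigh their wins against it.

### 5.4 Log-Linear Policies Need Only Match the Worse Anchor

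**Theorem 5.5.** *Let $m=2$.*

1. *For every $\Delta>0$, there is an instance with a two-dimensional space $\mathcal S\ni r$ and a trap $a$ of depth at least $\Delta$, with $\mathcal Y_a=\mathcal Y$. The best response belongs to 99% of its offline pairs.*
2. *For every linear space $\mathcal S\ni r$, every weak trap $a$ satisfies*
$$
\mathbb E_{(c,c')\sim Q}\big(\min\{r(c),r(c')\}-r(a)\big)_+\le7 .
$$

A generated response whose reward lies well between those of the two anchors is almost always discarded. A tabular model still learns from the rare exceptions. In a model with shared parameters, those exceptions can be outweighed by a small bias elsewhere in the data.

## 6 Conclusion & Future Work

Under a Plackett–Luce ranker, the regret guarantee of SELM does not survive best–worst relabeling. For infinite-batch runs that converge to one response with a non-binding score bound, the best tabular guarantee is an additive $\log2$ relative to the best anchor. No such constant exists for log-linear policies.

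A known rank-breaking rule (Azari Soufiani et al., 2014) removes the bias: keep the best response and a uniformly random other one. The ordered pair $(i,j)$ is then retained with probability $w_i/(mW)$. Its odds are exactly BT, so the population fit is $r$ and every trap has depth zero.

Our results have three limitations.

- The upper bounds say nothing about runs that cycle or converge to a mixture.
- The instances that approach $\log2$ use a large reward range and very rare pairs, although Theorem 5.1 needs neither.
- The ranker matters. If it makes three independent BT comparisons and discards cyclic outcomes, the best–worst odds are exactly $(w_i/w_j)^2$, and every trap has depth zero. We make no claim about the learned ranker in the SELM experiments.

It remains open to bound the regret of non-convergent runs and to characterize the rankers that admit traps of positive depth.

## A Derivations in Section 4

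### A.1 Two forms of the gradient

For $m=2$, write $z=z_1$ and $v=v_1$. Substituting (3) into (4) gives $G=(xz/W)\,g$, where

$$
g=\frac1{1+u}\Big[\frac1{1+z}-\frac{u}{x(x+z)}\Big]+\frac1{u+v}\Big[\frac v{z(1+z)}-\frac u{x(1+x)}\Big]. \tag{6}
$$

For general $m\ge2$, we use the standard representation of a Plackett–Luce ranking as the arrival order of independent exponential clocks, whose rates are the qualities. Put

$$
F(t)=\prod_{j}(1-e^{-z_jt}),\qquad f_j(t)=z_je^{-z_jt}\prod_{k\ne j}(1-e^{-z_kt}),\qquad f=\sum_jf_j=F',
$$

and $I=\int e^{-t}f=\int e^{-t}F$. Integrals are over $(0,\infty)$ unless stated otherwise. Conditioning on the best item gives

$$
P(b,a)=\frac xWI,\qquad P(a,b)=\frac1W\int e^{-xt}f,
$$

$$
P(b,c_j)=\frac xW\int(1-e^{-t})f_j,\qquad P(c_j,b)=\frac xW\int(1-e^{-t})e^{(z_j-x)t}f_j .
$$

Hence, with $\rho_j=v_j/u$,

$$
\frac Wx G=\frac{I-\frac ux\int e^{-xt}f}{1+u}-\sum_j\int e^{-t}f_jk_j,\qquad
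k_j(t)=(e^t-1)\,\frac{e^{(z_j-x)t}-\rho_j}{1+\rho_j}. \tag{7}
$$

### A.2 Proof of Proposition 4.2

Normalize $s(a)=0$, so that the admissible scores form a compact set. Put $\epsilon_t=1-\pi_t(a)$. Let $Z_t$ be the largest absolute difference between (2) and $L_a$ on this set. Then

$$
L_a(s_t)\le L_a(s^a)+2Z_t. \tag{8}
$$

Each DPO loss lies in $[0,B+1]$. The law of $(y^+,y^-)$ is within total variation $\epsilon_{t-1}$ of its law when $a$ is always generated. Its empirical version has expected $\ell_1$ error at most $|\mathcal Y|/\sqrt n$.

For the optimism term, $|\log(\pi^s(y)/\pi_{t-1}(y))|\le B/\beta$ for all $y$. For $y=a$, the ratio $\pi_{t-1}(a)/\pi^s(a)$ lies in $[1-\epsilon_{t-1},\,1+\epsilon_{t-1}e^{B/\beta}]$. So when $\epsilon_{t-1}\le1/2$,

$$
\mathbb E[Z_t\mid\text{past}]\le(B+1)\Big(\epsilon_{t-1}+\frac{|\mathcal Y|}{\sqrt n}\Big)+\alpha\min\Big\{\frac B\beta,\ 3\epsilon_{t-1}e^{B/\beta}\Big\}. \tag{9}
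$$

*Part 1.* Choose $h>0$ with $s^a(y)\le-2h$ for all $y\ne a$. By (8) and compactness, there is $\eta>0$ such that $Z_t\le\eta$ implies $s_t(y)\le-h$ for all $y\neq a$.

Call step $t$ *bad* if $\epsilon_{t-1}\le\epsilon$ and $Z_t>\eta$. By (9) and Markov's inequality, each step is bad with conditional probability at most $p=(2B+|\mathcal Y|(B+1)+2)\epsilon_*/\eta$. Let $\lambda=h/(2(B+h))$, and choose $\epsilon_*\le1/2$ so that $p^\lambda\le\delta/4$. The probability that, for some $t$, more than $\lambda t$ of the first $t$ steps are bad is at most $\sum_{t\ge1}2^tp^{\lambda t}\le\delta$.

Outside this event, induction on $t$ shows that for all $y\ne a$,

$$
\sum_{i\le t}s_i(y)\le-ht+(B+h)\lambda t=-ht/2 .
$$

Indeed, this inequality says that $\pi_t(y)/\pi_t(a)$ is at most $e^{-ht/(2\beta)}$ times its initial value. It therefore gives $\epsilon_t\le\epsilon$, which continues the induction. It also gives geometric convergence.

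*Part 2.* Here $Z_t\to0$ by (9). By (8), $s_t\to s^a$ on $\mathcal Y_a$. If $s^a(y)>0$ for some $y$, then $\pi_t(y)/\pi_t(a)\to\infty$, which contradicts $\pi_t(a)\to1$. ∎

## B Proof of Theorem 5.1

Normalize $w(c)=1$ and $s(c)=0$. We first study the *exact run*, with $\alpha=0$ and $n=\infty$.

**Step 1: compactness.** Let the generator $\pi$ have full support. By (3), the odds of every pair in the relabeled data are at most $w(b)^2$. Consecutive sorted scores of the unconstrained fit therefore differ by at most $2\log w(b)$. Otherwise, lowering all scores above the gap would decrease the loss. So this fit is admissible, and the exact run uses it.

Since $a$ is not an anchor, the derivative of the loss in $s(a)$ contains the factor $\pi(a)$. We divide it out. Let $\mathcal K$ be the set of pairs $(\pi,s)$, with $\pi$ in the closed simplex and $s$ admissible, at which both this normalized derivative and the derivative in $s(b)$ vanish. The set $\mathcal K$ is compact and contains every $(\pi_{t-1},s_t)$ of the exact run. The derivative in $s(c)$ also vanishes on $\mathcal K$, because the three derivatives sum to zero.

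**Step 2: $s(b)>s(c)$ on $\mathcal K$.** By (3), every pair that occurs favors its better member. If $\pi(a)=0$, the only pair of distinct responses is $\{b,c\}$, and the claim follows.

If $\pi(a)>0$, all three pairs occur. Stationarity then prevents $c$ from having a maximal score and $b$ from having a minimal score. If $s(c)\ge s(b)$, the first fact gives $s(a)>s(c)$, which contradicts the second.

**Step 3: $s(a)>s(b)$ on $\mathcal K\cap\{\pi(c)=0\}$.** We first evaluate negative gradients at scores with $s(a)=s(b)$. Put $\tau=\sigma(-s(b))$. By (3), an item of quality $w$ contributes $U(w)$ when it faces $(c,c)$. It contributes $H(w,w')$ when it faces $c$ and an equally scored item of quality $w'$. Here

$$
U(w)=\frac1{w+2}\Big[\tau w-\frac{2(1-\tau)}{w+1}\Big],
$$

$$
H(w,w')=\frac1{w+w'+1}\Big[\frac{\tau ww'}{w'+1}-\frac{(1-\tau)w'}{w+w'}+\frac12\Big(\frac w{w'+1}-\frac{w'}{w+1}\Big)\Big].
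$$

Let $\Phi(\tau)$ be the normalized negative gradient for $a$. Let $\Psi_a(\tau)$ and $\Psi_b(\tau)$ be the negative gradients for $b$ when the generated response is $a$ and $b$, respectively. All three functions are increasing. We claim that for some $\tau_0$,

$$
\Phi(\tau_0)>0,\qquad\Psi_a(\tau_0)<0,\qquad\Psi_b(\tau_0)<0. \tag{10}
$$

In the first instance, take $\tau_0=1/1250$. The values below are multiplied by $10^6$ and rounded to one decimal.

| $U(100)$ | $U(120)$ | $H(100,120)$ | $H(120,100)$ | $H(120,120)$ |
|---|---|---|---|---|
| $590.3$ | $651.5$ | $-2925.4$ | $-806.8$ | $-1678.0$ |

Therefore

$$
6\Phi=5U(100)+H(100,120)>0,\qquad 6\Psi_a=H(120,100)<0,\qquad 6\Psi_b=5U(120)+2H(120,120)<0.
$$

In the second instance, let $\mu$ be the anchor distribution, and first set $w(a)=w(b)=w>1$. Triples without $c$ contribute zero, so

$$
\Psi_a=2\mu(b)\mu(c)H(w,w),\qquad\Phi=\mu(c)^2U(w)+\Psi_a,\qquad\Psi_b=\Phi+\Psi_a .
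$$

The function $U(w)$ vanishes at $\tau/(1-\tau)=2/(w(w+1))$. The function $H(w,w)$ vanishes at $\tau/(1-\tau)=(w+1)/(2w^2)$, which is strictly larger. The root of $\Phi$ lies strictly between these two roots, and any $\tau_0$ slightly above it satisfies (10). The inequalities are strict, so they persist when $w(b)$ increases slightly.

Now suppose that $(\pi,s)\in\mathcal K$ has $\pi(c)=0$ and $s(a)\le s(b)$. Raising $s(a)$ to $s(b)$ can only lower the negative gradient for $a$ and raise that for $b$. Hence $\Phi(\tau)\le0$ and $\pi(a)\Psi_a(\tau)+\pi(b)\Psi_b(\tau)\ge0$. By (10), the first inequality gives $\tau<\tau_0$ and the second gives $\tau>\tau_0$. This is a contradiction.

**Step 4: convergence.** By compactness, Step 2 holds with a uniform margin. So $\pi_t(c)\to0$ in the exact run. Again by compactness, Step 3 holds with a uniform margin whenever $\pi(c)$ is small enough. So $\pi_t(b)/\pi_t(a)\to0$. Applying Steps 2 and 3 at the point mass on $a$ also shows that $a$ is a trap.

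Take $\epsilon_*$ from Proposition 4.2 with confidence $\delta/2$. Choose $t_*$ such that the exact run has $1-\pi_{t_*}(a)<\epsilon_*$. At each of its first $t_*$ steps, the objective has a unique minimizer on a compact set. By uniform convergence of (2) and induction on these steps, the actual $\pi_{t_*}$ converges in probability to the exact one as $\alpha\to0$ and $n\to\infty$. Proposition 4.2, applied from time $t_*$, completes the proof. ∎

## C Proof of Theorem 5.2

### C.1 Upper bound

Let $a$ be a weak trap, so all fitted qualities lie in $(0,1]$. By (5), no anchor $b\ne a$ can have $g>0$ in all its occurrences. We use this three times. For $x\ge1$, the first term of (6) is at least

$$
\frac{1-u/x}{(1+z)(1+u)}. \tag{11}
$$

**Step 1: all qualities are below 3.** Suppose the best anchor has quality $x\ge3$. In each of its occurrences, $z\le x$, $u\le1$ and $v>0$. So

$$
g>\frac{1-1/x}{2(1+x)}-\frac1{x(1+x)}=\frac{x-3}{2x(1+x)}\ge0,
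$$

a contradiction.

**Step 2: an anchor of quality $w$ has fitted quality at least $\varphi(w)=\frac34(w-1)_+$.** Among anchors of quality above one, let $b$ minimize $u/\varphi(x)$. Suppose that this minimum is below one. In each occurrence of $b$, we have $u<\varphi(x)$ and $v/u\ge\varphi(z)/\varphi(x)$. By monotonicity, $g$ is strictly larger than its value at $u=\varphi(x)$ and $v=\varphi(z)$. It suffices to show that this value is nonnegative.

Put $X=x-1$. By (11), its first term is at least

$$
\frac{4+X}{x(1+z)(4+3X)}\ge\frac2{x(1+x)(1+z)}, \tag{12}
$$

because $(4+X)(2+X)\ge2(4+3X)$.

If $z\le1$, the second term equals $-1/(x(1+x))$, and (12) suffices. If $z>1$, put $Z=z-1$. The second term then equals

$$
-\frac{X-Z}{X+Z}\cdot\frac{2-XZ}{z}\cdot\frac1{x(1+x)(1+z)} .
$$

By Step 1, $0<XZ<4$. The product of the first two fractions therefore has absolute value at most $2$, and (12) again suffices.

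**Step 3: all qualities are below 2.** Suppose an anchor has quality $x\ge2$. Expression (6) is increasing in $x$ and decreasing in $u$. Setting $x=2$ and $u=1$ gives

$$
g\ge\frac12\Big[\frac1{1+z}-\frac1{2(2+z)}-\frac13\Big]+\frac v{1+v}\Big[\frac1{z(1+z)}+\frac16\Big].
$$

The first bracket is decreasing in $z$ and vanishes at $z=1$. So $g>0$ when $z\le1$.

For $z=1+Z\in(1,3)$, the first term is at least $-Z/(4(2+Z))$. Step 2 gives

$$
\frac v{1+v}\ge\frac{3Z}{4+3Z}>\frac Z{2+Z},
$$

and the last bracket exceeds $1/4$. So $g>0$ here too, a contradiction. ∎

### C.2 Lower bound

We give the construction for every $m\ge2$, since Appendix D also uses it. Write $G(x,u;z,v)$ for (4) when all $m-1$ other anchors have quality $z$ and fitted quality $v$. Every instance below has $\mathcal Y_a=\mathcal Y$.

**Lemma C.1 (Adding a rare anchor).** *Let $a$ be a trap in a tabular instance where an anchor $c\neq a$ has quality $z$ and fitted quality $v$. Suppose that $G(x,\eta;z,v)<0$ for some $\eta\in(0,1]$. Then one can add an anchor $b$ of quality $x$ so that $a$ remains a trap and $b$ has fitted quality below $\eta$.*

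*Proof.* The map $u\mapsto G(x,u;z,v)$ is strictly decreasing and is positive near zero. It therefore has a unique root, which is below $\eta$.

Replace $Q$ by $(1-q)Q+q\,\delta_{(b,c,\dots,c)}$, and divide the balance equation for $b$ by $q$. At $q=0$, the old fit together with this root solves the resulting system. The Jacobian in the scores is block triangular. Its diagonal blocks are the negative Hessian of the old loss and $\partial G/\partial s(b)<0$, so it is invertible.

The implicit function theorem gives a nearby solution for small $q>0$. By strict convexity, this solution is the new fit. All the required inequalities are strict, so they persist. ∎

Call a quality $x$ *sinkable* if, for every $\eta>0$, some instance has $a$ as a trap and contains an anchor of quality $x$ with fitted quality below $\eta$.

**Lemma C.2.** *The quality $1/2$ is sinkable.*

*Proof.* Start with the single tuple $(c,\dots,c)$, where $c$ has quality $\zeta$. The fitted quality of $c$ is

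$$
v=\frac{\Pr(a\text{ is worst})}{\Pr(a\text{ is best})}=(1+m\zeta)\prod_{i=1}^m\frac{i\zeta}{1+i\zeta}=O(\zeta^m).
$$

So $a$ is a trap for small $\zeta$. Fix $\eta\in(0,1]$ and $x=1/2$. The formulas of Appendix A.1 give

$$
\frac WxG(x,\eta;\zeta,v)\le\int e^{-t}f+\frac v\eta-\frac\eta{\eta+v}\int(1-e^{-t})e^{-t/2}e^{\zeta t}f .
$$

The function $e^{\zeta t}f(t)/\zeta^{m-1}$ is bounded by $(m-1)t^{m-2}$ and converges to it as $\zeta\to0$. By dominated convergence, the right side divided by $\zeta^{m-1}$ tends to

$$
(m-1)!\,\big[1-2^{m-1}+(2/3)^{m-1}\big]<0 .
$$

Lemma C.1 now applies. ∎

**Lemma C.3.** *Let $\bar z\ge1/2$. Suppose that for all $z\in[1/2,\bar z]$,*

$$
2\prod_{i=1}^m\frac{iz}{1+iz}+\frac1{1+mz}<1. \tag{13}
$$

*Then $\bar z$ is sinkable.*

*Proof.* Let $D(x,z)=P(b,a)-\sum_jP(c_j,b)$, where $b$ has quality $x$ and each $c_j$ has quality $z$. By (4), $\lim_{v\to0}G(x,\eta;z,v)\le D(x,z)$ for every $\eta>0$. By Lemma C.1, if $z$ is sinkable and $D(x,z)<0$, then $x$ is sinkable.

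By symmetry,

$$
mD(z,z)=\Pr(a\text{ is worst})-\Pr(a\text{ is neither best nor worst}),
$$

and (13) says that this is negative. By uniform continuity, $D(x,z)<0$ whenever $x,z\in[1/2,\bar z]$ are close enough. Starting from Lemma C.2, we reach $\bar z$ in finitely many steps. ∎

For $m=2$, condition (13) reduces to $z<1$. So every $z\in[1/2,1)$ is sinkable. Fix $x\in(1,2)$ and set $u=1$ in (6). Letting $v\to0$ and then $z\to1$ gives

$$
g\to\frac14-\frac3{2x(1+x)}<0 .
$$

Lemma C.1 with $\eta=1$ yields a trap of depth at least $\log x$. ∎

## D Proof of Theorem 5.4

Fix $\varepsilon\in(0,1)$. All limits are taken as $m\to\infty$.

**Lower bound.** Let $\bar z=(1-\varepsilon)\log_2m$. The product in (13) is increasing in $z$. At $\bar z$, its logarithm is

$$
-\frac1{\bar z}\sum_{i\le m}\frac1i+O(\bar z^{-2})\ \longrightarrow\ -\frac{\log2}{1-\varepsilon}.
$$

The second term of (13) is at most $2/m$ on $[1/2,\bar z]$. So (13) holds for large $m$, and Lemma C.3 gives a trap of depth at least $\log\bar z$.

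**Upper bound.** Suppose that $a$ is a weak trap and some anchor has quality $x_*\ge(1+3\varepsilon)\log_2m$. Define

$$
t_0=\frac{\log2}{1+\varepsilon},\qquad w_0=(1+2\varepsilon)\log_2m,\qquad\varphi(w)=\big(e^{t_0(w-w_0)}-1\big)_+ .
$$

Among anchors of quality above $w_0$, let $b$ minimize $u/\varphi(x)$. In every occurrence of $b$,

$$
u\le\min\Big\{1,\frac{\varphi(x)}{\varphi(x_*)}\Big\},\qquad\rho_j\ge\frac{\varphi(z_j)}{\varphi(x)}. \tag{14}
$$

The second inequality implies

$$
\rho_j\ge e^{t_0(z_j-x)}\ \text{ if }z_j\ge x,\qquad\quad\rho_j\ge e^{t_0(z_j-x)}-\frac1{\varphi(x)}\ \text{ if }z_j<x. \tag{15}
$$

We show that (7) is positive by splitting its integrals at $t_0$.

*The range $t>t_0$.* We have

$$
e^{z_jt}f_j=\frac{z_jF}{1-e^{-z_jt}}\le(z_j+1/t_0)F.
$$

By (15), $z_j/(1+\rho_j)\le x+1/t_0$. Hence $f_jk_j\le(x+2/t_0)e^{-(x-1)t_0}F$, and

$$
\sum_j\int_{t_0}^\infty e^{-t}f_jk_j\le m\,(x+2/t_0)\,e^{-(x-1)t_0}\,I=o(1)\,I .
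$$

This bound is uniform in $x>w_0$, because its coefficient is decreasing in $x$ and $me^{-w_0t_0}=m^{-\varepsilon/(1+\varepsilon)}$.

*The range $t\le t_0$.* If $z_j\ge x$, then $k_j\le0$ by (15). Otherwise put $d=x-z_j>0$. Clearly $k_j\le e^{t_0}-1$. By (15), we also have

$$
k_j\le(e^t-1)\big(e^{-dt}-e^{-dt_0}\big)+\frac1{\varphi(x)}\le\frac1e+\frac1{\varphi(x)} .
$$

The last step uses $e^t-1\le t/\log2$ and $e^{-dt}-e^{-dt_0}\le t_0\,d\,e^{-dt}\le t_0/(et)$.

Since $u\le1$ and $\int e^{-xt}f\le I$, the two ranges together give

$$
\frac{WG}{xI}\ge\frac{1-1/x}{1+u}-\min\Big\{e^{t_0}-1,\ \frac1e+\frac1{\varphi(x)}\Big\}-o(1).
$$

If $\varphi(x)\ge20$, the right side is at least $\frac12-\frac1e-\frac1{20}-o(1)$. If $\varphi(x)<20$, then (14) gives $u\le20/\varphi(x_*)=o(1)$, and the right side is at least $2-e^{t_0}-o(1)$.

Both bounds are positive once $m$ exceeds a threshold that depends only on $\varepsilon$. So $G>0$ in every occurrence of $b$, which contradicts (5). ∎

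## E Proof of Theorem 5.5

*Part 1.* Let $s_\theta(y)=\langle\theta,\phi(y)\rangle$, with features

$$
\phi(a)=(0,0),\quad\phi(c_1)=(1,0),\quad\phi(c_2)=(0,1),\quad\phi(b)=(M,-M),\quad\phi(c_3)=(M,M).
$$

The true parameter is $(\log\frac3{10},\log\frac14)$. The best response is $b$, with $r(b)-r(a)=M\log\frac65$. The anchor pairs $(c_1,c_1)$ and $(a,c_2)$ each have probability $1/200$. The pair $(b,c_3)$ has probability $99/100$.

By (3), the loss from the first two pairs has the unique minimizer

$$
\theta^\circ=\Big(\log\frac9{65},\ \log\frac5{32}\Big),
$$

which satisfies $\theta_1^\circ<\theta_2^\circ<0$. Fix a closed ball around $\theta^\circ$ on which $\theta_1<\theta_2<0$. On this ball, every response other than $a$ has a negative score. Moreover, both $a$ and $b$ outscore $c_3$ by $\Omega(M)$.

In the triple $(a,b,c_3)$, the response $c_3$ is ranked last except with probability $e^{-\Omega(M)}$. The loss is $e^{-\Omega(M)}$ when it is last and $O(M)$ otherwise. So the contribution of this triple tends to zero uniformly on the ball as $M\to\infty$. By convexity, the full minimizer lies in the ball for large $M$. Then $a$ is a trap of depth $M\log\frac65$.

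*Part 2.* Write $s=s^a$. Since $r\in\mathcal S$, stationarity in the direction $r$ gives

$$
\mathbb E\Big[\sigma\big(s(y^-)-s(y^+)\big)\big(r(y^+)-r(y^-)\big)\Big]=0 .
$$

Two items with reward difference $d$ are misordered with probability $\sigma(-d)$, and $d\,\sigma(-d)\le1/e$. A triple contains three pairs. The negative part of the integrand therefore has expectation at most $3/e$.

If both anchors are better than $a$, then $a$ is ranked last with probability at least $1/3$. On that event the logistic factor is at least $1/2$, because $a$ is a weak trap. The positive part therefore has expectation at least

$$
\tfrac16\,\mathbb E\big(\min\{r(c),r(c')\}-r(a)\big)_+ .
$$

The two expectations are equal, and $18/e<7$. ∎
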